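\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{claim}[Theorem]{Claim}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\def\eps{\varepsilon}
\renewcommand\phi{\varphi}
\DeclareMathOperator\cl{cl}
\DeclareMathOperator\err{err}
\DeclareMathOperator\adv{adv}
\DeclareMathOperator\Aut{Aut}
\DeclareMathOperator\Prob{Prob}
\newcommand\E{\mathbb E}
\newcommand\F{\mathcal F}
\newcommand\PP{\mathcal P}
\setlist{topsep=3pt,noitemsep}

\begin{document}
\title{Secret Sharing for Graph Properties\\ with Bounded Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotone property of graphs, or of uniform hypergraphs, defines an access
structure on every vertex set: the participants are the edges, and a
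coalition is qualified if it has the property. We ask when the size of the
shares can be bounded independently of the number of vertices. For
measurable probabilistic schemes, and for each of five security
requirements, we prove a dichotomy: either one real number per participant
suffices on every infinite vertex set, or no cardinal bounds the shares. For
perfect schemes we determine which case occurs. A finitely generated
property has bounded shares if and only if no finite qualified graph has a
homomorphism density which is a uniform limit of linear combinations of
densities of unqualified graphs. If there are finitely many minimal
qualified graphs, the same condition decides whether a bit can be shared on
all finite vertex sets with constant size shares, perfect privacy, and small
recovery error. A similar criterion is proved for ramp schemes when the
qualified graphs are those on which a parameter, such as treewidth or
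chromatic number, is unbounded. As applications, we list the finite
connected graphs $H$ for which ``contains $H$'' has bounded shares, and give
a property for which weakly perfect schemes need one real number per
participant, while perfect schemes admit no bound at all.

\smallskip\noindent
{\sl Classification:} 94A62, 60B05, 05C60, 03E02
\end{abstract}

\section{Introduction}

We study how much information a participant must receive when the access
structure is given by a property of graphs. The participants are the edges
of the complete graph on a set $X$, and a coalition is qualified when, for
example, it contains a triangle, is not planar, or has infinite chromatic
number. Structures whose participants are edges are standard test cases of
the finite theory, both for constructions and for lower bounds, see
\cite{beimel,BGP}. They make equally good sense when $X$ is infinite.

Our framework is that of Csirmaz \cite{csirmaz}, which builds on
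\cite{blakley,chor,dibert}. He characterized the structures realizable by
measurable schemes. Perfect and weakly perfect schemes realize the finitely
generated, or \emph{open}, structures; ramp and weakly ramp schemes realize
their countable intersections, the $G_\delta$ structures. These theorems do
not address the size of the shares. The constructions use fresh randomness
for each finite generating coalition, so on an infinite $X$ a participant
may receive $|X|$ many bits. Sometimes a single real number is enough, as
for the 2-threshold structure on continuum many participants \cite{dibert}.
Share size for countably many participants is studied in evolving secret
sharing \cite{KNY}. We call a graph property \emph{bounded} if one cardinal
bounds the size of the shares for all $X$, and ask which properties are
bounded.

Section \ref{sec:dichotomy} shows that the value of the bound does not
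matter. For every graph property and every security type, if some cardinal
is a bound, then one real number per participant is enough.

The main result is in Section \ref{sec:perfect}. The \emph{closure} of a
class $\F$ of finite graphs consists of those graphs whose homomorphism
density can be uniformly approximated by linear combinations of densities of
members of $\F$. We prove that an open property is bounded for perfect
schemes exactly when its finite unqualified graphs form a closed class.
Otherwise the trivial bound of $|X|$ bits is optimal up to a fixed finite
number of successor cardinals. The criterion also has a finite meaning. For
a property with finitely many minimal qualified graphs, it holds if and only
if a bit can be shared on every finite vertex set with shares of constant
size, perfect privacy, and a fixed small probability of recovery error.

Section \ref{sec:ramp} treats ramp schemes for the $G_\delta$ properties
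which say that a graph parameter is unbounded. Here the parameter must be
monotone, and its value on a disjoint union must be the maximum of its
values on the parts. The lower bound assumes only that unqualified sets
cannot compute the secret exactly.

In Section \ref{sec:examples} the criteria are applied to ordinary graphs.
Non-planarity is bounded, while containing a triangle is not. For a finite
connected graph $H$, the property ``contains $H$'' is bounded only for three
explicit families of trees. Another example concerns coalitions which are
unqualified when they are a disjoint union of paths, or a single cycle with
length in a given set $K$. This property is bounded for perfect schemes when
$K$ consists of the squares, but not when it consists of the odd primes. For
weakly perfect schemes it is always bounded. Thus these two types, which
realize the same structures, can differ in share size by arbitrarily much.

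Several ingredients have earlier sources. The duality between polynomial
approximation and schemes with one-bit shares was developed for threshold
privacy by Bogdanov, Ishai, Viola and Williamson \cite{BIVW}; visual
cryptography \cite{naor} is an instance. Comparing two independent runs of a
scheme is a known lower bound technique, see \cite{AV}. Our closure is a
linear and approximate relative of Roberson's \emph{homomorphism
distinguishing closure} \cite{roberson}, and several positive examples rest
on results about that notion \cite{roberson,neuen,vortex}. We know of no
earlier characterization of the graph properties with bounded shares.
Section \ref{sec:conclusion} lists the questions which remain open.

\section{Definitions}

We first define graph properties, schemes, and security types. Then we
introduce the closure operation, and prove a partition result needed for the
lower bounds. For an infinite cardinal $\lambda$ its $k$-th successor is
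$\lambda^{+k}$, and $\lambda^{+\omega}=\sup_k\lambda^{+k}$. We put
$\beth_0(\lambda)=\lambda$ and $\beth_{n+1}(\lambda)=2^{\beth_n(\lambda)}$.

\subsection{Graph properties}

Fix an integer $r\ge2$, and let $[X]^r$ be the set of $r$-element subsets of
$X$. A \emph{graph} $F$ is a set of $r$-element sets, called edges. Its
vertex set $V(F)$ is the union of the edges, and $|F|$ is the number of
edges. Vertex-disjoint union is denoted by $\sqcup$. Up to Section
\ref{sec:examples} the value of $r$ is arbitrary, so uniform hypergraphs are
included.

\begin{Definition}
A \emph{graph property} $\PP$ is a non-empty collection of finite or
countable graphs, each with at least two edges, which is closed under
isomorphism and under taking countable supergraphs. The access structure
$\PP[X]$ has $[X]^r$ as its set of participants, and $A\subseteq[X]^r$ is
\emph{qualified} if it contains a member of $\PP$. The property is
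\emph{open} if each of its members contains a finite member.
\end{Definition}

A \emph{class} is an isomorphism-closed collection of finite graphs. It is
\emph{downward closed} if it contains the empty graph and all subgraphs of
its members, and \emph{union-closed} if it is closed under $\sqcup$. The
finite unqualified graphs of an open property form a downward closed class
which determines the property.

\subsection{Schemes and security requirements}

A scheme with \emph{$\lambda$-bit shares} consists of jointly distributed
random variables: the secret $s\in[0,1]$, which is not almost surely
constant, and a share $\xi_p\in\{0,1\}^\lambda$ for each participant $p$.
Products carry the product $\sigma$-algebra. When $\lambda=\aleph_0$ we
speak of \emph{real shares}. We write $\xi_A$ for the shares of the
coalition $A$, and $\xi^I_A$ for these shares truncated to the bit positions
$I\subseteq\lambda$. The coalition $A$ \emph{recovers} the secret if $s$ is
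almost surely equal to a measurable function of $\xi_A$. This is the same as
$\err(A)=0$, where
\[
  \err(A)=\big\|s-\E[s\mid\xi_A]\big\|_2 .
\]

\begin{Definition}\label{def:types}
Suppose that all qualified sets recover the secret. For an unqualified $B$
and measurable sets $U$, $E$ put $\mu=\Prob(\xi_B\in U,\,s\in E)$ and
$\nu=\Prob(\xi_B\in U)\Prob(s\in E)$. The scheme is
\begin{itemize}
\item \emph{perfect} if always $\mu=\nu$;
\item \emph{weakly perfect} if always $\nu/c\le\mu\le c\nu$, for a single
constant $c$;
\item \emph{ramp} if the same holds with a constant depending on $B$;
\item \emph{weakly ramp} if $\nu>0$ implies $\mu>0$;
\item \emph{hiding} if no unqualified set recovers the secret.
\end{itemize}
A graph property $\PP$ is \emph{bounded} for one of these types if there is
a cardinal $\lambda$ such that $\PP[X]$ has a scheme of that type with
$\lambda$-bit shares for every infinite $X$.
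\end{Definition}

The first four types are from \cite{csirmaz}, and the fifth corresponds to
the basic requirement in \cite{dibert}. Each type implies the next one. For
the first four types nothing is lost by taking $s\in[0,1]$, as an arbitrary
secret can be replaced by the indicator of an event of probability strictly
between 0 and 1.

\begin{claim}\label{claim:basic}
{\upshape(a)} $\err(A)$ is the infimum of $\|s-h(\xi^I_B)\|_2$ over finite
$B\subseteq A$, finite $I$, and functions $h$ with values in $[0,1]$.

{\upshape(b)} For $\PP[X]$ it is enough to check the conditions of
Definition \ref{def:types} on countable coalitions.
\end{claim}
\begin{proof}
(a) Functions of finitely many bits are dense among the square integrable
functions of $\xi_A$. Clipping their values to $[0,1]$ does not increase the
error.

(b) Every qualified set contains a countable qualified set, and every
measurable function of $\xi_B$ depends on countably many shares. It remains
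to see that in the ramp case the optimal constants of the countable subsets
of an unqualified $B$ are bounded. If they tended to infinity along a
sequence of subsets, then the union of the sequence would be a countable
unqualified set with no constant.
\end{proof}

\subsection{Densities and closure}

A \emph{host} $G$ is a finite non-empty set $V(G)$ with a set of edges on
it; isolated vertices are allowed. For a finite graph $F$, a
\emph{homomorphism} from $F$ to $G$ is a map $V(F)\to V(G)$ which sends
every edge onto an edge. The \emph{density} $t(F,G)$ is the probability that
a uniformly random map is a homomorphism, see \cite{lovasz}. We have
$t(\emptyset,G)=1$ and $t(F\sqcup F',G)=t(F,G)\,t(F',G)$.

\begin{Definition}
The finite graph $H$ is in the \emph{closure} $\cl\F$ of the class $\F$ if
for every $\eps>0$ there are finitely many $F_i\in\F$ and reals $c_i$ such
that
\begin{equation}\label{eq:closure}
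  \Big|\,t(H,G)-\sum_i c_i\,t(F_i,G)\Big|\le\eps
  \quad\mbox{for every host $G$.}
\end{equation}
The class is \emph{closed} if $\cl\F=\F$.
\end{Definition}

Clearly $\cl\cl\F=\cl\F$. Multiplying approximations shows that if $\F$ is
union-closed, then so is $\cl\F$.

\subsection{Boxes}

For a given $k$, an \emph{$m$-box} is a product $Y_1\times\dots\times Y_k$
of pairwise disjoint $m$-element sets. Its vertex set is $Y=\bigcup_iY_i$.
If $V(H)=\{1,\dots,k\}$, then each point $y$ of the box, viewed as the map
$i\mapsto y_i$, gives a \emph{transversal copy} $y(H)\subseteq[Y]^r$ of $H$.
The next claim follows by the usual argument for polarized partitions.

\begin{claim}\label{claim:box}
Let $\lambda$ be infinite and $|X|\ge\lambda^{+k}$. If the injective
$k$-tuples from $X$ are colored with $\lambda$ colors, then some color class
contains an $m$-box for every $m$.
\end{claim}
\begin{proof}
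Otherwise for each color $c$ there is an $m(c)$ such that no $m(c)$-box has
color $c$. Take disjoint $X_i\subseteq X$ with $|X_i|=\lambda^{+i}$. We show
by induction on $j\le k$ that every coloring of $X_1\times\dots\times X_j$
with these colors has, for some $c$, an $m(c)$-box of color $c$. The case
$j=k$ is a contradiction.

For $j=1$ some color class is infinite. For $j>1$ fix the last coordinate
$x\in X_j$, and get a color $c$ and a box by induction. There are at most
$\lambda^{+(j-1)}$ possible outcomes, so infinitely many $x$ give the same
one. Any $m(c)$ of them form the last side of the required box.
\end{proof}

\section{Bounded shares can be real shares}\label{sec:dichotomy}

This section proves the dichotomy for arbitrary graph properties. When $X$
is ordered, a scheme on $[X]^r$ is \emph{homogeneous} if order isomorphisms
between finite subsets of $X$ preserve the joint distribution of the secret
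and the shares on those subsets.

We use two classical results. By Maharam's theorem, the measure algebra of
any probability space has a measure preserving embedding into that of the
coin tossing space $\{0,1\}^\kappa$ for some $\kappa$
\cite[\S332]{fremlin}. By the Erd\H os--Rado theorem \cite{erdos}, if
$\kappa$ is infinite and the $(n+1)$-element subsets of a set larger than
$\beth_n(\kappa)$ are colored with $\kappa$ colors, then there is a
monochromatic subset of size $\kappa^+$.

\begin{Theorem}\label{thm:dichotomy}
Fix a graph property $\PP$ and one of the five types. For schemes of this
type the following are equivalent.
\begin{enumerate}
\item $\PP[X]$ has a scheme with real shares for every infinite $X$.
\item $\PP[X]$ has a scheme with $\lambda$-bit shares for some infinite
$\lambda$ and some $X$ with $|X|>\beth_{2r}(\lambda)$.
\item $\PP[\omega_1]$ has a homogeneous scheme with real shares.
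\end{enumerate}
In particular, each of them is equivalent to $\PP$ being bounded.
\end{Theorem}
\begin{proof}
Statement 1 implies boundedness, which implies statement 2. We prove
$2\Rightarrow3$ and $3\Rightarrow1$.

\medskip\noindent$2\Rightarrow3$:
Write the pair $(s,\xi_p)$ as a sequence of bits $\eta_{p,i}$, $i<\lambda$,
in the same way for all $p$. By Maharam's theorem we may assume, without
changing the joint distribution, that all of these bits are functions of
independent fair bits $\rho_\alpha$. An event in the coin tossing space
depends on countably many coordinates, up to a null set. Thus
\[
  \eta_{p,i}=\phi_{p,i}\big(\rho_{f(p,i,0)},\rho_{f(p,i,1)},\dots\big)
\]
with Borel functions $\phi_{p,i}:\{0,1\}^\omega\to\{0,1\}$. The joint
distribution of any collection of these bits is determined by the functions
$\phi_{p,i}$ and by the list of those equalities $f(p,i,n)=f(q,j,m)$ which
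hold. Each such equality involves at most two participants, and so at most
$2r$ vertices.

Well-order $X$. Color each $2r$-element subset by the functions and
equalities belonging to the participants inside it, where a participant is
named by the positions of its vertices in the subset. There are at most
$2^\lambda$ colors, and $|X|>\beth_{2r-1}(2^\lambda)$. Hence there is a
monochromatic subset of order type $\omega_1$, which we identify with
$\omega_1$. The union of two participants in $\omega_1$ can be completed to
a $2r$-element set by adding larger vertices. Therefore their functions and
equalities depend only on the relative order of their vertices. It follows
that the restriction of the scheme to $\omega_1$ is homogeneous.

It remains to shorten the shares. There are countably many finite graphs $B$
on $\omega$, and each $\E[s\mid\xi_B]$ depends on countably many bit
positions. Let $I$ be the countable set of all these positions, and truncate
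every share to $I$. This does not change $\err(B)$ for finite graphs on
$\omega$. By homogeneity the same is true for finite graphs on $\omega_1$,
and by Claim \ref{claim:basic}(a) for all graphs on $\omega_1$. Thus
qualified sets still recover the secret. Truncation preserves homogeneity
and each security requirement.

\medskip\noindent$3\Rightarrow1$:
Well-order $X$. On each finite subset of $X$ prescribe the joint
distribution which the homogeneous scheme has on a subset of the same size.
These distributions are consistent, so Kolmogorov's extension theorem gives
a secret and real shares on $[X]^r$. Every countable subset of $X$ is order
isomorphic to a subset of $\omega_1$. The isomorphism preserves both the
joint distribution and the qualified sets, and Claim \ref{claim:basic}(b)
finishes the proof.
\end{proof}

\section{Properties bounded for perfect schemes}\label{sec:perfect}

Only open structures have perfect schemes \cite{csirmaz}. In this section we
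characterize the open properties which are bounded for this type. The first
two claims give the construction, and the third one gives the lower bound.

\begin{claim}\label{claim:pair}
Let $\F$ be downward closed, and let $H$ be a finite graph outside $\cl\F$.
There are numbers $q_0\ne q_1$ such that for every set $X$ there are random
graphs $Z_0,Z_1\subseteq[X]^r$ with the following properties.
\begin{itemize}
\item[\upshape(a)] If $B\subseteq[X]^r$ is in $\F$, then $Z_0\cap B$ and
$Z_1\cap B$ have the same distribution.
\item[\upshape(b)] If $B\subseteq[X]^r$ is a copy of $H$, then
$\Prob(B\subseteq Z_i)=q_i$.
\end{itemize}
\end{claim}
\begin{proof}
Consider the product of copies of $[0,1]$, one for each isomorphism type of
finite graphs. Let $\Theta$ be the closure in this product of the set of
vectors $t(\cdot,G)$. It is a compact metric space. By assumption, the
continuous function $\tau\mapsto\tau(H)$ is not in the closed linear span of
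the functions $\tau\mapsto\tau(F)$, $F\in\F$. The Hahn--Banach and Riesz
theorems give a finite signed measure $\theta$ on $\Theta$ with
\[
  \int\tau(F)\,d\theta=0\quad(F\in\F),\qquad \int\tau(H)\,d\theta\ne0 .
\]
Taking $F=\emptyset$ shows $\theta(\Theta)=0$. After scaling we can therefore
write $\theta=\theta_0-\theta_1$ with probability measures $\theta_i$.

For finite graphs $B'\subseteq B\subseteq[X]^r$ put
\[
  w_\tau(B',B)=\sum_{B'\subseteq C\subseteq B}(-1)^{|C\setminus B'|}\tau(C).
\]
When $\tau=t(\cdot,G)$, this is the probability that $B'$ is exactly the set
of edges of $B$ which a random map $V(B)\to V(G)$ sends onto edges. So the
$w_\tau(\cdot,B)$ form a consistent family of probability distributions. By
continuity this holds for all $\tau\in\Theta$. Kolmogorov's theorem gives
random graphs $Z_i$ with $\Prob(Z_i\cap B=B')=\int w_\tau(B',B)\,d\theta_i$.
Now (a) holds because $\F$ is downward closed, and (b) holds with
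$q_i=\int\tau(H)\,d\theta_i$.
\end{proof}

To share a bit $i$ in one \emph{round} for $H$, the dealer draws a fresh
copy of $Z_i$ and tells each participant whether it belongs to that graph.

\begin{claim}\label{claim:construction}
Let $\F$ be downward closed and $X$ be any set. Every real random variable
$g$ can be shared on $[X]^r$ with real shares so that
\begin{itemize}
\item[\upshape(a)] $\xi_B$ is independent of $g$ if all finite subgraphs of
$B$ are in $\F$;
\item[\upshape(b)] $A$ recovers $g$ if it has a finite subgraph outside
$\cl\F$.
\end{itemize}
\end{claim}
\begin{proof}
Encode $g$ as a sequence of bits. For each of these bits, and for each
isomorphism type $H\notin\cl\F$, perform infinitely many rounds with
independent randomness. Every participant receives countably many bits.
Independence can be checked on finitely many participants, so (a) follows
from Claim \ref{claim:pair}(a). A copy of $H$ computes the limiting frequency
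of the rounds in which all of its edges were selected. Almost surely this
frequency is $q_i$, where $i$ is the shared bit.
\end{proof}

Define the \emph{advantage} of a coalition as
$\adv(B)=\E\big|\E[s\mid\xi_B]-\E s\big|$.

\begin{claim}\label{claim:lower}
Let $\F$ be a class, $V(H)=\{1,\dots,k\}$, $b$ an integer, and $\gamma>0$.
Suppose that for every $m$ there are a secret and $b$-bit shares on $[Y]^r$,
where $Y$ is the vertex set of an $m$-box, such that members of $\F$ have
zero advantage and all transversal copies of $H$ have advantage at least
$\gamma$. Then $H\notin\cl\F$.
\end{claim}
\begin{proof}
Fix $m$ and take two independent runs $(s,\xi)$ and $(s',\xi')$. Put
$\bar s=s-\E s$ and $\bar s'=s'-\E s'$. Let $Z$ be the random host on $Y$
whose edges are those $p$ with $\xi_p=\xi'_p$. For a bounded function $u$ on
hosts define
\[
   \Lambda_m(u)=\E\big[\bar s\,\bar s'\,u(Z)\big].
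\]
This functional is linear, and $|\Lambda_m(u)|\le\sup|u|$. For
$B\subseteq[Y]^r$ the independence of the runs gives
\[
  \Phi(B):=\E\big[\bar s\,\bar s'\,\mathbf 1(B\subseteq Z)\big]
   =\sum_a\Big(\E\big[\bar s\,\mathbf 1(\xi_B=a)\big]\Big)^2 ,
\]
where $a$ runs over the $2^{b|B|}$ possible values of $\xi_B$. The absolute
values of the expectations on the right add up to $\adv(B)$. Thus
$\Phi(B)=0$ for $B\in\F$, and by the Cauchy--Schwarz inequality
\[
   2^{-b|B|}\adv(B)^2\le\Phi(B)\le1\quad\mbox{for all $B$}.
\]

For any finite graph $F$, the number $\Lambda_m(t(F,\cdot))$ is the average
of $\Phi(\phi(F))$ over all maps $\phi:V(F)\to Y$, where a map which is not
injective on some edge contributes zero. If $F\in\F$, then injective maps
contribute zero as well. Hence $\Lambda_m(t(F,\cdot))\to0$ as $m\to\infty$.
For $F=H$ all contributions are non-negative, and a fraction $k^{-k}$ of the
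maps are points of the box. Hence
\[
   \Lambda_m(t(H,\cdot))\ge\eps_0:=k^{-k}\,2^{-b|H|}\,\gamma^2 .
\]
Applying $\Lambda_m$ to the difference in (\ref{eq:closure}) and letting
$m\to\infty$, we see that (\ref{eq:closure}) cannot hold with $\eps<\eps_0$.
\end{proof}

\begin{Theorem}\label{thm:perfect}
Let $\PP$ be an open graph property, and $\F$ be the class of its finite
unqualified graphs. The following are equivalent.
\begin{enumerate}
\item $\F$ is closed.
\item No minimal qualified graph is in $\cl\F$.
\item For every infinite $X$ the structure $\PP[X]$ has a perfect scheme with
real shares and a uniform secret from $[0,1]$.
\item $\PP[X]$ has a perfect scheme with $\lambda$-bit shares for some
infinite $\lambda$ and some $X$ with $|X|\ge\lambda^{+\omega}$.
\item For every finite qualified $H$ and every $\eps>0$ there is an integer
$b$ with the following property. For every finite $X$ a uniform bit can be
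shared on $[X]^r$ with $b$-bit shares, so that the shares of each
unqualified set are independent of it, and each copy of $H$ can guess it
with error probability at most $\eps$.
\end{enumerate}
Moreover, if some $H\in\cl\F\setminus\F$ has $k$ vertices, then a perfect
scheme for $\PP[X]$ with $\lambda$-bit shares, $\lambda$ infinite, can exist
only if $|X|<\lambda^{+k}$.
\end{Theorem}
\begin{proof}
The implications $1\Rightarrow2$ and $3\Rightarrow4$ are clear. Every
qualified set contains a finite minimal qualified graph, so $2\Rightarrow3$
is Claim \ref{claim:construction}. We prove $4\Rightarrow1$,
$1\Rightarrow5$ and $5\Rightarrow1$.

\medskip\noindent$4\Rightarrow1$:
It suffices to prove the last assertion of the theorem. Let $H$ be qualified
with $V(H)=\{1,\dots,k\}$, and take a perfect scheme with $\lambda$-bit
shares, where $|X|\ge\lambda^{+k}$. For each injective $k$-tuple $y$ the copy
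$y(H)$ recovers the non-constant secret. By Claim \ref{claim:basic}(a) there
are a finite $I\subseteq\lambda$ and an integer $n$ such that $y(H)$ has
advantage at least $1/n$ when its shares are truncated to $I$. Color $y$ by
such a pair $(I,n)$.

There are $\lambda$ colors, so by Claim \ref{claim:box} one color $(I,n)$
contains $m$-boxes for all $m$. Truncate every share to this $I$. The shares
of a member of $\F$ remain independent of the secret. Claim
\ref{claim:lower}, with $b=|I|$ and $\gamma=1/n$, gives $H\notin\cl\F$.

\medskip\noindent$1\Rightarrow5$:
Perform $b$ rounds for $H$. A copy of $H$ computes the frequency of rounds in
which all of its edges were selected, and guesses the $i$ for which $q_i$ is
closer to it. By Chebyshev's inequality the error probability is at most
$1/(b(q_0-q_1)^2)$, and this bound does not depend on $X$.

\medskip\noindent$5\Rightarrow1$:
A coalition which guesses a uniform bit with error probability at most
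$\eps$ has advantage at least $1/2-\eps$. So Claim \ref{claim:lower} applies
to every finite qualified $H$, with any fixed $\eps<1/2$.
\end{proof}

When there are finitely many minimal qualified graphs, the schemes in
statement 5 can be run side by side, and one $b$ serves all qualified sets.
If $\F$ is not closed, the proof shows that for each $\eps<1/2$ the necessary
share size tends to infinity with the number of vertices.

\begin{Corollary}
Let $\PP$ be open, and let $|X|$ be an uncountable limit cardinal. If $\F$
is closed, then real shares suffice for a perfect scheme for $\PP[X]$.
Otherwise the optimal share size is exactly $|X|$ bits.
\end{Corollary}
\begin{proof}
If $\lambda<|X|$ is infinite, then $\lambda^{+k}<|X|$ for all $k$, which gives
the lower bound. Sharing a bit additively within each finite qualified set
uses at most $|X|$ bits per participant.
\end{proof}

\section{Properties bounded for ramp schemes}\label{sec:ramp}

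We turn to $G_\delta$ properties which express that a graph parameter is
unbounded. For these, ramp schemes are as good as hiding ones.

\begin{Definition}
A \emph{parameter} is an isomorphism invariant function $\pi$ from finite
graphs to $\{0,1,\dots,\infty\}$ such that $\pi(F)\le\pi(F')$ for
$F\subseteq F'$, and $\pi(F\sqcup F')=\max(\pi(F),\pi(F'))$. We assume that
$\pi(\emptyset)=0$, that $\pi$ is finite on a single edge, and that no
integer bounds $\pi$. Put $\F_n=\{F:\pi(F)\le n\}$. A countable graph has
the property $\PP_\pi$ if for every $n$ it has a finite subgraph outside
$\F_n$.
\end{Definition}

Examples are maximum degree, treewidth, clique number, and chromatic number.

Claim \ref{claim:lower} is of no use here, as unqualified sets may know a
lot about the secret. Instead we show that a single unqualified graph can
estimate the secret almost as well as a graph from the closure.

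\begin{claim}\label{claim:estimate}
Let $\F$ be downward closed and union-closed, let $H\in\cl\F$ have vertex
set $\{1,\dots,k\}$, and let $\delta>0$. Fix a finite set $I$ of bit
positions and a function $h:(\{0,1\}^I)^H\to[0,1]$. For all large enough $m$
the following holds in every scheme. If
$\|s-h(\xi^I_{y(H)})\|_2\le\delta$ for all points $y$ of an $m$-box with
vertex set $Y$, then some $B\subseteq[Y]^r$ with $B\in\F$ has
$\err(B)\le4\delta$.
\end{claim}
\begin{proof}
Let $\bar h$ be the average of $h(\xi^I_{y(H)})$ over the box. Then
$\|s-\bar h\|_2\le\delta$. For a pattern $a=(a_e:e\in H)$ of truncated shares
let $Q_a$ be the fraction of points $y$ such that $\xi^I_{y(e)}=a_e$ for all
$e\in H$. Thus $\bar h=\sum_ah(a)Q_a$.

We first express $Q_a$ by densities of $H$. For $S\subseteq H$ let $G_{a,S}$
be the random host on $Y$ whose edges are those sets $y(e)$ for which $y$ is
in the box, $e\in S$, and $\xi^I_{y(e)}=a_e$. We claim that
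\begin{equation}\label{eq:sieve}
  Q_a=\frac{k^k}{|\Aut H|}\sum_{S\subseteq H}(-1)^{|H\setminus S|}\,
      t(H,G_{a,S}).
\end{equation}
Let $\phi$ be a homomorphism from $H$ to $G_{a,H}$. Composing it with the
projection which sends $Y_i$ to $i$ gives a homomorphism $\psi$ from $H$ to
itself. The map $\phi$ is a homomorphism to $G_{a,S}$ exactly when
$\psi(H)\subseteq S$. So the alternating sum counts, with weight $(km)^{-k}$,
those $\phi$ for which $\psi(H)=H$. Since $H$ has no isolated vertices, such
a $\psi$ is an automorphism. For a fixed automorphism $\psi$ these maps are
exactly the $\phi=y\circ\psi$ where $y$ is one of the $m^kQ_a$ points counted
by $Q_a$. This proves (\ref{eq:sieve}).

As $H\in\cl\F$, equation (\ref{eq:sieve}) gives a finite sum
\[
   g=\sum_j c_j\,t(F_j,G_j),\qquad F_j\in\F,
\]
where each $G_j$ is one of the $G_{a,S}$, such that $|\bar h-g|\le\delta$ for
all values of the shares. The coefficients $c_j$ and the graphs $F_j$ do not
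depend on $m$ or on the scheme.

Choose an integer $N\ge\sum_jc_j^2/\delta^2$, $N\ge1$. For each $j$ draw $N$
uniformly random maps $V(F_j)\to Y$, independently of each other and of the
scheme. Let $\hat g$ be obtained from $g$ by replacing $t(F_j,G_j)$ with the
fraction of these maps which are homomorphisms to $G_j$. Then
$\E(g-\hat g)^2\le\sum_jc_j^2/N\le\delta^2$, and so
$\E(s-\hat g)^2\le9\delta^2$.

The number of sampled vertices does not depend on $m$. For large $m$ they are
all distinct with probability at least $9/16$. We can therefore fix the maps
so that all sampled vertices are distinct and $\|s-\hat g\|_2\le4\delta$. Let
$B$ be the union of the images of the graphs $F_j$ under these maps. It is a
disjoint union of members of $\F$, so $B\in\F$. Finally $\hat g$ is a
function of $\xi_B$, which gives $\err(B)\le4\delta$.
\end{proof}

\begin{Theorem}\label{thm:ramp}
For every parameter $\pi$ the following are equivalent.
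\begin{enumerate}
\item For every $n$ there is an integer $n'$ with $\cl\F_n\subseteq\F_{n'}$.
\item $\PP_\pi[X]$ has a ramp scheme with real shares for every infinite $X$.
\item $\PP_\pi[X]$ has a hiding scheme with $\lambda$-bit shares for some
infinite $\lambda$ and some $X$ with $|X|>\beth_{2r}(\lambda)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
As $2\Rightarrow3$ is clear, two implications remain.

\medskip\noindent$1\Rightarrow2$:
We use the fractional part of a Gaussian variable, as in
\cite{csirmaz,dibert}. Let $g_0,g_1,\dots$ be independent standard normal
variables, and let $s$ be the fractional part of $\sum_n2^{-n}g_n$. Share
each $g_n$ independently, using Claim \ref{claim:construction} for $\F_n$.
A qualified set has a finite subgraph outside $\cl\F_n$ for each $n$. So it
recovers every $g_n$, and with them the secret.

If $B$ is unqualified, then all of its finite subgraphs are in a single
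$\F_n$. Then $g_n$ is independent of $\xi_B$ and the other $g_j$ taken
together. Given these, the density of $s$ is a cyclic shift of the density of
the fractional part of $2^{-n}g_n$. The latter lies between $1/d_n$ and $d_n$
for some constant $d_n$. Hence $\Prob(\xi_B\in U,\,s\in E)$ is within a
factor $d_n$ of $\Prob(\xi_B\in U)$ times the Lebesgue measure of $E$. Taking
$U$ to be the whole space gives the same estimate for $\Prob(s\in E)$. Thus
the ramp condition holds for $B$ with the constant $d_n^2$.

\medskip\noindent$3\Rightarrow1$:
Theorem \ref{thm:dichotomy} gives a homogeneous hiding scheme, which we
restrict to the vertex set $\omega$. Suppose that statement 1 fails for $n$,
and choose $H_j\in\cl\F_n\setminus\F_j$ for all $j$. Place disjoint copies of
the $H_j$ on $\omega$. Their union is qualified.

Let $\delta>0$. By Claim \ref{claim:basic}(a) there are a finite union
$H=H_1\sqcup\dots\sqcup H_j$, a finite $I$, and a function $h$ such that
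$\|s-h(\xi^I_H)\|_2\le\delta$. Since $\cl\F_n$ is union-closed, it contains
$H$. Number the vertices of $H$ in increasing order. By homogeneity the same
estimate holds for all transversal copies in any box whose sides are
consecutive intervals of $\omega$. Such boxes exist with any side length and
above any given integer. By Claim \ref{claim:estimate}, above any given
integer there is a $B\in\F_n$ with $\err(B)\le4\delta$.

As $\delta$ was arbitrary, we find vertex-disjoint $B_1,B_2,\ldots\in\F_n$
with $\err(B_i)\to0$. Their union is unqualified, and it recovers the secret.
This contradicts the hiding property.
\end{proof}

\begin{Corollary}\label{cor:collapse}
Let $\PP$ be open, and suppose that the class $\F$ of its finite unqualified
graphs is union-closed. If $\F$ is closed, then $\PP$ is bounded for all five
types. Otherwise it is bounded for none of them.
\end{Corollary}
\begin{proof}
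The first part is Theorem \ref{thm:perfect}. For the second, apply Theorem
\ref{thm:ramp} to the parameter which is $0$ on $\F$ and $\infty$ elsewhere.
\end{proof}

\section{Properties of ordinary graphs}\label{sec:examples}

From here on $r=2$. We begin with properties for which the criteria are quick
to check, then classify subgraph containment, and finally separate perfect
from weakly perfect schemes. For a host $G$ we write $G(x,y)$ for the
indicator of adjacency. All $L^2$ spaces are taken with the uniform
probability measure.

\subsection{Minors and colorings}

A class is homomorphism distinguishing closed \cite{roberson} if, for each
$H$ outside it, there are two hosts which have equally many homomorphisms
from every member of the class, but not from $H$. In that literature
isolated vertices are allowed, and the classes below contain the one-vertex
graph. The two hosts then have the same size, and evaluating
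(\ref{eq:closure}) on them shows that $H$ is outside our closure as well.

Planar graphs and graphs of maximum degree at most $d$ form such classes
\cite{roberson}, and so do graphs of treewidth at most $d$ \cite{neuen}. By
Theorem \ref{thm:perfect}, non-planarity, degree above $d$, and treewidth
above $d$ (for $d\ge1$) have perfect schemes with real shares on every
infinite vertex set.

Kristj\'ansson, Moore, Neuen, Roberson, Seppelt and Young proved that for
each $n$ there is an $n'$ such that the homomorphism distinguishing closure
of the $K_n$-minor-free graphs excludes $K_{n'}$ as a minor
\cite[Corollary~1.4]{vortex}. Apply Theorem \ref{thm:ramp} to the order of
the largest complete minor. It follows that the property ``every finite
graph is a minor'' has ramp schemes with real shares.

Negative results come from the next claim. Exact versions of its idea appear
in the connectors of Lov\'asz and Szegedy \cite{connectors} and in the work
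of Dvo\v r\'ak \cite{dvorak}.

\begin{claim}\label{claim:subdivide}
For every $N\ge2$, each finite graph $H$ is in the closure of those
subdivisions of $H$ in which every edge is replaced by a path of length at
least $N$.
\end{claim}
\begin{proof}
Since $\cl$ is idempotent, it is enough to treat one edge $uv$ at a time. Let
$H_j$ be obtained by replacing $uv$ with a path of length $j$, so $H_1=H$.
The operator $(Tf)(x)=\E_yG(x,y)f(y)$ is self-adjoint and has norm at most 1.
Fixing the images of the vertices of $H$ other than $u$ and $v$, we can write
$t(H_j,G)$ as an average of terms $\langle f,T^jf'\rangle$. Here $f$ and $f'$
take values in $\{0,1\}$ and do not depend on $j$. As $n\to\infty$, the
polynomials $x\big(1-(1-x^{2N})^n\big)$ converge to $x$ uniformly on $[-1,1]$,
and they contain only powers above $N$. Substituting $T$ gives the required
approximation, uniformly in $G$.
\end{proof}

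These subdivisions are triangle-free and 3-colorable. Consequently none of
the following properties is bounded, even for hiding schemes: containing a
triangle, not being $q$-colorable for a fixed $q\ge3$, containing arbitrarily
large cliques, and having infinite chromatic number.

\subsection{Containing a fixed graph}

A \emph{spider} consists of paths, its \emph{legs}, which start at a common
\emph{center} and are otherwise disjoint. A leg is \emph{short} if it has one
edge, and \emph{long} otherwise. A path counts as a spider with one leg, so a
spider has one leg or at least three.

\begin{Theorem}\label{thm:subgraph}
Let $H$ be a finite connected graph with at least two edges. The property
``contains a copy of $H$'' is bounded for all five types if $H$ is a spider
with
\begin{itemize}
\item[\upshape(i)] at most one long leg, or
\item[\upshape(ii)] three legs, or
\item[\upshape(iii)] four legs, at least one of them short.
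\end{itemize}
For every other $H$ it is bounded for none of the types.
\end{Theorem}

Paths and three-legged spiders can be detected by the span programs of Belovs
and Reichardt \cite{belovs}. Neuen and Seppelt \cite{sparse} proved a related
closure result for classes consisting of forests only.

The proof uses the following notion of Roberson. A homomorphism
$\phi:F\to H$ is an \emph{oddomorphism} if two conditions hold. First, each
vertex $x$ of $F$ is \emph{odd} or \emph{even}, meaning that the number of its
neighbors in $\phi^{-1}(v)$ has this parity for every neighbor $v$ of
$\phi(x)$. Second, each fiber $\phi^{-1}(v)$ contains an odd number of odd
vertices. The identity is an example. For connected $H$ with at least one
edge there are two hosts of equal size, obtained by the Cai--F\"urer--Immerman
construction, in which $F$ has different densities if and only if a subgraph
of $F$ has an oddomorphism to $H$ \cite[Theorem~3.13]{roberson}.

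\begin{claim}\label{claim:fan}
Let $g_1,g_2,g_3$ be the non-zero elements of $\mathbb Z_2^2$, and label the
edges of a finite loopless multigraph with them. Call a vertex \emph{mixed}
if it meets two different labels. Suppose that $z_1,z_2,z_3$ are not mixed,
that the labels at $z_i$ add up to $g_i$, and that they add up to zero at
every other vertex. Then from some mixed vertex there are paths to $z_1$,
$z_2$ and $z_3$ which share only their first vertex.
\end{claim}
\begin{proof}
Use induction on the number of vertices. In each component the vertex sums
add up to zero, since every edge is counted twice. Thus $z_1,z_2,z_3$ lie in
one component, and there is a mixed vertex $v$.

Suppose that $v$ does not have the three paths. By Menger's theorem a set $C$
of at most two vertices, $v\notin C$, meets all paths from $v$ to
$\{z_1,z_2,z_3\}$. Let $S$ be the component of $v$ after deleting $C$. It
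contains no $z_i$. For $x\in C$ let $g(x)$ be the sum of the labels between
$x$ and $S$. Adding the vertex sums over $S$ gives $\sum_{x\in C}g(x)=0$.

Delete $S$. If $C=\{x,y\}$ and $g(x)=g(y)\ne0$, add an edge $xy$ with this
label. The remaining vertex sums do not change, and no unmixed vertex becomes
mixed. By induction the smaller multigraph has a mixed vertex with three
paths. If one of the paths uses the new edge, replace that edge by a path
through $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subgraph}]
The class $\F$ of finite graphs without a copy of $H$ is union-closed. By
Theorem \ref{thm:perfect} and Corollary \ref{cor:collapse} we have to show
that $H\notin\cl\F$ exactly in the listed cases.

\medskip\noindent\emph{The listed spiders.}
By Roberson's theorem it is enough to show that a graph $F$ with an
oddomorphism to $H$ contains $H$. Call the vertices over the center of $H$
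\emph{central}, and let $O$ be the set of odd central vertices. Let $\ell_i$
be the length of leg $i$, let $F_i$ consist of the edges over this leg, and
let $L_i$ be the set of odd vertices over its other end. Then $|O|$ and
$|L_i|$ are odd, and $O\cup L_i$ is the set of vertices of odd degree in
$F_i$. Different $F_i$ share only central vertices. Every path in $F$ from a
central vertex to $L_i$ has length at least $\ell_i$.

In case (i) let all legs except the first be short. Some component of $F_1$
contains an odd number of vertices of $O$, and so it meets $L_1$. This gives
a path in $F_1$ from some $v\in O$ to $L_1$. Being odd, $v$ has a neighbor over
each of the other legs, and these neighbors are not on the path. Thus $F$
contains $H$.

In cases (ii) and (iii) let the fourth leg, if there is one, be short. Form
$J$ from $F_1\cup F_2\cup F_3$ by adding, for $i\le3$, a new vertex $z_i$
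joined to all of $L_i$. Give the label $g_i$ to the edges of $F_i$ and to the
edges at $z_i$. Since $g_1+g_2+g_3=0$, Claim \ref{claim:fan} applies. It gives
a mixed, hence central, vertex $v$ with three paths. Choose the paths with
minimal total length; then each of them contains only one neighbor of $v$ in
$J$. Removing the $z_i$ leaves three legs in $F$ of lengths at least
$\ell_1,\ell_2,\ell_3$. This settles (ii).

For (iii) we need a further neighbor of $v$ off the paths. If $v$ is odd, it
has a neighbor over the fourth leg, and this neighbor is not in $J$. If $v$ is
even, it has positive even degree in at least two of $F_1,F_2,F_3$. Then it
has at least four neighbors in $J$, and only three of them are on the paths.

\medskip\noindent\emph{Graphs which are not spiders.}
Such an $H$ has a cycle or two vertices of degree at least three. So it is not
contained in any subdivision of itself in which all edges became paths longer
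than $|V(H)|$. By Claim \ref{claim:subdivide}, $H\in\cl\F$.

\medskip\noindent\emph{The remaining spiders.}
Now $H$ has $d$ legs, at least two of them long, and either $d\ge5$, or $d=4$
and all legs are long. For $j\ge1$ define the graph $D_j$ as follows. Take
vertices $v_0,\dots,v_j$, and join each consecutive pair by two internally
disjoint paths of length two, forming a chain of 4-cycles. Attach two long
legs of $H$ at $v_0$, and the other $d-2$ legs at $v_j$.

We check that $D_j\in\F$. The vertex $v_j$ has degree $d$, the other $v_i$
have degree 4, and all remaining degrees are at most 2. A copy of $H$ would be
centered at some $v_i$ and would use all edges there. Two neighbors of $v_i$
on the same 4-cycle have only one other neighbor, which is common to both. So
one of them ends a short leg. This is impossible if $d=4$. If $d\ge5$, then
the center is $v_j$, where all short legs of $H$ are already attached, and the
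copy would have too many short legs.

It remains to approximate $t(H,\cdot)$ by the $t(D_j,\cdot)$. Given a host $G$
with vertex set $V$, define $M:L^2(V^2)\to L^2(V)$ by
\[
  (M\psi)(v)=\E_{x,y}\,G(v,x)G(v,y)\psi(x,y),
\]
and put $R=MM^*$. We have $\|M\|\le1$. Let $f(v)$ be the density of the two
chosen legs when their center is mapped to $v$, and let $f'(v)$ be the same
for the other legs. Then $t(H,G)=\langle f,f'\rangle$ and
$t(D_j,G)=\langle R^jf,f'\rangle$. Moreover $\|f'\|_2\le1$, and $f=M\psi$ for
some $\psi$ with values in $[0,1]$. Therefore
\[
  \|(1-R)^nf\|_2^2=\big\langle\psi,\,M^*M(1-M^*M)^{2n}\psi\big\rangle
   \le\max_{0\le x\le1}x(1-x)^{2n}\le\frac1{2n+1}.
\]
Expanding $\langle(1-R)^nf,f'\rangle$ gives
\[
  \Big|\,t(H,G)+\sum_{j=1}^n(-1)^j\binom nj\,t(D_j,G)\Big|
   \le\frac1{\sqrt{2n+1}}
\]
for every host $G$. Hence $H\in\cl\F$.
\end{proof}

\subsection{Perfect versus weakly perfect schemes}

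For $K\subseteq\{3,4,\dots\}$ let $\F^K$ consist of the finite disjoint unions
of paths and of the cycles $C_k$ with $k\in K$. Let $\PP^K$ be the open
property whose finite unqualified graphs form $\F^K$.

We need the M\"untz--Sz\'asz theorem \cite[Theorem~15.26]{rudin}. Let $S$ be a
set of positive integers, and consider the closed span of $1$ and the powers
$x^k$, $k\in S$, in $C[0,1]$. If $\sum_{k\in S}1/k$ diverges, this span is the
whole space. If the sum converges, the span contains no $x^\ell$ with
$\ell>0$, $\ell\notin S$.

\begin{Theorem}\label{thm:cycles}
{\upshape(a)} $\PP^K$ is bounded for perfect schemes if and only if, for every
integer $\ell\ge3$ outside $K$,
\begin{equation}\label{eq:muntz}
  \sum_{k\in K,\ k\equiv\ell\ (\mathrm{mod}\ 2)}\frac1k<\infty .
\end{equation}

{\upshape(b)} For every $K$, every $c>1$, and every infinite $X$, the structure
$\PP^K[X]$ has a weakly perfect scheme with constant $c$, a one-bit secret,
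and real shares.
\end{Theorem}
\begin{proof}
(a) The minimal qualified graphs are the star with three edges, the cycles
$C_k$ with $k\in K$ together with a disjoint edge, and the cycles $C_\ell$ with
$\ell\notin K$. We determine which of them are in $\cl\F^K$. The star is not,
since by the previous proof it is outside the closure of all graphs which do
not contain it.

For $|\beta|\le\alpha\le1/2$ let $Z_{\alpha,\beta}$ be the following random
graph. Vertices get independent uniform signs $\sigma_v$. Given the signs,
each pair $uv$ is an edge independently with probability
$\alpha+\beta\sigma_u\sigma_v$. Put
$\tau(F)=\Prob(F\subseteq Z_{\alpha,\beta})$. The densities in
$Z_{\alpha,\beta}$ on $n$ vertices converge in probability to $\tau$ as
$n\to\infty$, so an inequality of the form (\ref{eq:closure}) also holds for
$\tau$. Expanding the product over the edges gives $\tau(F)=\alpha^{|F|}$ for
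forests, and $\tau(C_k)=\alpha^k+\beta^k$.

Thus every linear combination of the $\tau(F)$, $F\in\F^K$, has the form
$u(\alpha)+w(\beta)$. Its alternating sum over the four points
$\alpha\in\{1/4,1/2\}$, $\beta\in\{0,1/4\}$ is zero. For $C_k$ with a disjoint
edge we get $\alpha^{k+1}+\alpha\beta^k$, whose alternating sum is not zero. So
this graph is outside $\cl\F^K$ for every $K$.

Let $\ell\notin K$. If $C_\ell\in\cl\F^K$, then, taking $\alpha=1/2$, the
function $\beta^\ell$ is a uniform limit on $[-1/2,1/2]$ of combinations of $1$
and the $\beta^k$, $k\in K$. Passing to even or odd parts, we need only those
$k$ which have the parity of $\ell$. By the M\"untz--Sz\'asz theorem the sum in
(\ref{eq:muntz}) diverges.

Conversely, suppose that this sum diverges, and let $\eps>0$. Then
$x^{\ell-2}$ is within $\eps$ on $[0,1]$ of a finite sum $\sum c_kx^{k-2}$ over
$k\in K$ of the parity of $\ell$. No constant term is needed, since all these
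powers vanish at zero. By parity the estimate holds on $[-1,1]$. The
eigenvalues $x_i$ of the operator $T$ from Claim \ref{claim:subdivide} satisfy
$t(C_k,G)=\sum_ix_i^k$ and $\sum_ix_i^2\le1$. Hence
\[
  \Big|\,t(C_\ell,G)-\sum_kc_k\,t(C_k,G)\Big|\le\eps\sum_ix_i^2\le\eps ,
\]
and $C_\ell\in\cl\F^K$. Now (a) follows from Theorem \ref{thm:perfect}.

\medskip\noindent(b)
Let $s$ be a uniform bit. First share it by Claim \ref{claim:construction} for
$\F^K$. This gives nothing to unqualified sets, and it serves all minimal
qualified graphs except possibly the cycles $C_\ell$, $\ell\notin K$.

Choose $n_0$ such that $(1-2^{-k})^{-k}\le c$ for all $k>n_0$. For each
$n\ge n_0$ add the following stage, using fresh randomness. Pick a uniform bit
$u_n$ and share it by Claim \ref{claim:construction} for the class
$\F^{K\cap[3,n]}$, which is closed by part (a). Then draw $Z_{1/2,\beta}$ on
$X$ with $\beta=(s\oplus u_n)/4$, and tell each participant whether it is an
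edge of this graph.

A cycle $C_\ell$ with $\ell\notin K$ recovers every $u_n$. Among the stages
with $u_n=0$, the frequency of those in which the whole cycle is selected
tends almost surely to $2^{-\ell}+(s/4)^\ell$. So the cycle recovers $s$.

An unqualified set is a forest or a cycle $C_k$ with $k\in K$. On a forest the
bits of $Z_{1/2,\beta}$ are uniform and independent whatever $\beta$ is, so a
forest learns nothing. Consider $C_k$. If $n\ge k$, its shares of $u_n$ are
independent of $u_n$, and its view of stage $n$ has the same distribution for
both secrets. Let $n<k$. Each pattern of bits on $C_k$ has probability
$2^{-k}(1\pm(2\beta)^k)$, where $(2\beta)^k$ is $0$ or $2^{-k}$. So even given
$u_n$ and its shares, the two distributions differ by a factor of at most
$(1-2^{-k})^{-1}$. There are fewer than $k$ such stages, and none unless
$k>n_0$. Given $s$ the stages are independent. Thus the conditional
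distributions of all shares of $C_k$, given $s=0$ and given $s=1$, are within a
factor $c$ of each other. Each of them is then within a factor $c$ of their
average, as required.
\end{proof}

In particular, let $K$ be the set of odd primes. Then (\ref{eq:muntz}) fails
for $\ell=9$. By Theorem \ref{thm:perfect}, no perfect scheme with
$\lambda$-bit shares exists on $\lambda^{+9}$ vertices, for any infinite
$\lambda$. Allowing an arbitrarily small multiplicative leak reduces the shares
to a single real number on every vertex set.

\section{Conclusion}\label{sec:conclusion}

Whether an infinite access structure can be realized is a topological
question \cite{csirmaz}. For open graph properties we found that whether it
can be realized perfectly with bounded shares is a question of approximation.
The answer is the same whether the bound is a cardinal on all infinite vertex
sets or, for each fixed qualified graph and with a small recovery error, an
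integer on all finite ones.

For the other security types Theorem \ref{thm:dichotomy} gives the dichotomy
in general, but our criteria cover only the properties in Section
\ref{sec:ramp}. Theorem \ref{thm:cycles} shows that the assumption on disjoint
unions cannot be dropped from Corollary \ref{cor:collapse}. Which open
properties are bounded for weakly perfect schemes, and which for ramp schemes?

Our finite lower bound gives no rate. How fast must the shares grow with the
number of vertices when the class is not closed? In the infinite case the
corresponding problem is to find, for a given property, the best exponent $k$
in the bound $|X|<\lambda^{+k}$.

Finally, all the union-closed classes which we showed to be closed are also
homomorphism distinguishing closed. Do the two notions coincide for classes
which are downward closed and union-closed? If they do, then every bounded
open property of this kind can be realized by sampling from pairs of finite
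graphs.

\end{document}
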